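# Asymptotically exact detection of multivariate anomalies under an unknown noise distribution: a golden-ratio law for the Hamming risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholds for anomaly detection are usually calibrated either by a subjective probability level or by a known noise distribution. We ask whether exact detection of sparse mean-shift anomalies is possible with neither. The noise has an unknown symmetric log-concave density in a fixed dimension, and the shift and the sparsity are also unknown. Let $\rho\le1$ be the order of the expected number of errors made by an oracle that knows all three. We construct a single detector whose expected number of errors is at most of order $\rho^{(\sqrt5-1)/2}$, up to a polynomially small remainder and a vanishing relative change of the shift. We show that the exponent, the reciprocal of the golden ratio, is optimal in every dimension, and that neither symmetry nor log-concavity can be dropped. For Gaussian, Laplace and other regular noise, the detector is asymptotically exact whenever the oracle is. This includes a bivariate case in which every threshold on a norm or a linear projection fails.

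*Keywords:* exact anomaly detection, Hamming risk, log-concave distribution, oracle inequality, adaptation

## 1 Introduction

An anomaly detector must decide how extreme an observation has to be before it is flagged. Methods that assume little about the noise leave this decision to the user. Peaks-over-threshold methods [19] and conformal methods [15], for example, require a probability level, and the number of errors depends on its choice.

Turčičová and Martinková [20] avoid this choice for multivariate Gaussian data with unknown covariance. They compare the $\ell_1$-norm of a standardized observation with a threshold derived from the Gaussian tail. They give conditions for this rule to be *asymptotically exact*, which means that the expected number of misclassified observations tends to zero. The level is thus exchanged for normality, which they list as a main limitation. This suggests the question studied here: **can one detector be asymptotically exact with neither a chosen level nor a known noise distribution, and what does this cost?**

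The theory of exact recovery mostly takes the form of the noise as given. The Gaussian sequence model is treated in [7], general known densities in [6], and prescribed non-Gaussian tails in [12]. Gaussian mixtures with unknown covariance are treated in [10].

Unknown symmetric noise has been studied for other purposes. Reflected observations calibrate tests at a prescribed false discovery rate in [1, 3]. Location mixtures of a symmetric log-concave density are estimated in [2], and [4] studies the separation of multivariate log-concave components and the recovery of their moments. Closest in spirit is the work of Compton and Valiant [8] on univariate location estimation. They show that an instance-wise benchmark is nearly attainable for unknown symmetric log-concave noise, but not for symmetric unimodal noise. To our knowledge, no comparable result is available for exact detection.

The difficulty is that exact detection depends on regions that contain less than one observation on average, where the density cannot be estimated. We instead extrapolate the *overlap* of the standard and anomalous populations from the last region where it is visible. Symmetry and log-concavity limit how fast this overlap can grow. The resulting detector loses essentially nothing in the shift needed for exactness. The cost appears in the size of the risk, and we determine its order.

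Section 2 introduces the oracle benchmark and the detector, and states the upper bound (Theorem 3) and the lower bounds (Theorems 5 and 6). Section 3 works out three examples and compares the results with [20]. A discussion follows, and the proofs are in the Appendix.

## 2 Methods

We use the model of [20] without its normality assumption:
$$X_i=\eta_i a+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here $a\in\mathbb R^p$, $\eta_i\in\{0,1\}$, and the $\varepsilon_i$ are independent with density $f$. The dimension $p$ is fixed, while $f$ and $a$ may depend on $n$. For a sparsity index $\beta\in(0,1)$ and constants $0<c_0<1<c_1$, put
$$s=n^{1-\beta},\qquad H^\pm_{n,\beta}=\Big\{\eta\in\{0,1\}^n:\ c_0s\le\sum_i\eta_i\le c_1s\Big\}.$$
A *detector* is a possibly randomized estimator $\tilde\eta\in\{0,1\}^n$. Its maximal Hamming risk is
$$\mathcal R(\tilde\eta;f,a)=\sup_{\eta\in H^\pm_{n,\beta}}\mathrm E_\eta\sum_{i=1}^n|\tilde\eta_i-\eta_i|.$$

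### 2.1 Detection with a known noise distribution

Define the *oracle risk*
$$\rho_n(f,a)=\int\min\{nf(x),\,sf(x-a)\}\,dx.$$
The name is justified by the following version of a standard comparison with the Bayes rule (cf. [6, 7]).

**Proposition 1.** *For all large $n$, every density $f$ and every $a$,*
$$\tfrac14\rho_n(f,a)\le\inf_{\tilde\eta}\mathcal R(\tilde\eta;f,a)\le c_1\rho_n(f,a),$$
*where the detectors may depend on $f$, $a$ and $\beta$.*

An oracle can therefore be asymptotically exact if and only if $\rho_n\to0$.

### 2.2 Setting a threshold without knowing the distribution

**Noise conditions.** Let $\mathcal F_p$ be the class of log-concave densities on $\mathbb R^p$ with $f(-x)=f(x)$. It contains all centered nondegenerate Gaussian laws. It also contains discontinuous densities, such as uniform densities on symmetric convex bodies. To cover these, we compare with an oracle that faces a slightly shorter shift:
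$$\bar\rho_n(f,a)=\rho_n\big(f,(1-\gamma)a\big),\qquad \gamma=\gamma_n=e^{-\sqrt{\log n}}.$$
Note that $\gamma$ tends to zero faster than any power of $1/\log n$. The detector rests on the following lemma.

**Lemma 2.** *Let $g\in\mathcal F_p$, $a\in\mathbb R^p$ and $w_t(x)=\min\{e^tg(x),g(x-a)\}$. For $0\le t_0\le t$ with $t>0$,*
$$w_t(x)\le e^{(t-t_0)/2}\,w_{t_0}\Big(\frac a2+\frac{t_0}{t}\Big(x-\frac a2\Big)\Big),\qquad \int w_t\le e^{(t-t_0)/2}\int w_{t_0}.$$

Split the indices at random into five parts $I_1,\dots,I_5$ whose sizes differ by at most one. We describe how $I_5$ is classified. The other parts are classified by rotating the roles.

**Preliminary estimators.** This step uses $I_1$. Let $\sigma(u)$ be the median of the numbers $|u^\top X_i|$. Define a norm and a probability density by
$$\|x\|_\sigma=\sup_{u\ne0}\frac{|u^\top x|}{\sigma(u)},\qquad K(x)=K(0)\exp(-\|x\|_\sigma/\gamma^2).$$
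Choose a closed half-space $\hat G$ that maximizes
$$F(G)=\#\{i\in I_1:X_i\in G\}-2\,\#\{i\in I_1:-X_i\in G\}.$$
Let $\hat s$ be the number of these observations in $\hat G$, let $\hat a$ be a Tukey median [11] of the observations counted, and put $\hat\pi=\hat s/n$. If $\hat s=0$ or $\|\cdot\|_\sigma$ is not a norm, nothing is flagged.

**Anomaly score.** Using $I_2$, put $\hat g(x)=|I_2|^{-1}\sum_{i\in I_2}K(x-X_i)$ and
$$\hat\lambda(x)=\Big(\hat s\min\{\hat g(x-\hat a),\,\hat g(\hat a-x)\}-\tau\Big)_+,\qquad \tau=\hat\pi^{3/4}K(0).$$
This estimates the intensity of the anomalies, up to a constant factor, by translating the much larger standard population. To match the smoothing in $\hat g$, as in [13], replace each remaining observation by $Y_i=X_i+\xi_i$, where the $\xi_i$ are independent with density $K$.

**Reflected sample.** For $j=3,4$, let $v_j$ be the smallest log-concave function with
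$$v_j(-Y_i)\ge\hat\lambda(-Y_i)\quad\text{for all }i\in I_j.$$
Its logarithm is a tent function of the kind used in [9]. Put $v=\min(v_3,v_4)$ and $\hat D=\int v$. The reflected points imitate standard observations, so $\hat D$ measures the anomalous mass that a standard sample reaches.

For a log-concave function $w$ with $0<\int w<\infty$, let $b_w$ and $V_w$ be the mean and covariance of $w/\int w$, and let $\|x\|_w=\|V_w^{-1/2}x\|_2$. Define the envelope
$$\mathcal Ew(x)=\frac{\int w}{\sqrt{\det V_w}}\,\big(1+\|x-b_w\|_w\big)^{-p-1},$$
and set $\mathcal Ew=0$ if $\int w=0$.

**Asymptotically exact anomaly detection.** Let
$$\kappa=\frac{\sqrt5-1}{2},\qquad \hat\delta=\min\{1,\max(\hat D,\hat\pi^{1/2})\},\qquad \omega=\frac{\log(\hat\delta/\hat\pi)}{\log(\hat\delta^{2\kappa-1}/\hat\pi)}\in[\tfrac12,1].$$
The threshold and the detector are
$$T(x)=\hat\pi^{1/5}K(0)+A\,\hat\delta^{\kappa-1}\,\mathcal Ev\Big(\frac{\hat a}2+\omega\Big(x-\frac{\hat a}2\Big)\Big),\qquad \hat\eta_i=\mathbb 1\big(\hat\lambda(Y_i)>T(Y_i)\big). \tag{2}$$
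The constant $A$ depends only on $p$ and is fixed in the proof. The detector uses no knowledge of $f$, $a$ or $\beta$.

**Theorem 3.** *Let $p\in\mathbb N$ and $\beta\in(0,1)$. There is a constant $C=C(p,\beta,c_0,c_1)$ such that, for all $n\ge5$, $f\in\mathcal F_p$ and $a\in\mathbb R^p$ with $\bar\rho_n(f,a)\le1$,*
$$\mathcal R(\hat\eta;f,a)\le C\big(\bar\rho_n(f,a)^{\kappa}+n^{-\beta/6}\big). \tag{3}$$

In particular, if an oracle is asymptotically exact along $(f_n,a_n)$ with $f_n\in\mathcal F_p$, then $\hat\eta$ is asymptotically exact along $(f_n,a_n/(1-\gamma_n))$. For regular noise, this small factor is unnecessary.

**Corollary 4.** *Let $f\in\mathcal F_p$ be positive, and suppose that the Lipschitz constant of $\log f$ on $\{\|x\|_2\le r\}$ grows at most polynomially in $r$. Let $f_n$ be the image of $f$ under any invertible linear map. Then $\hat\eta$ is asymptotically exact along $(f_n,a_n)$ if and only if some detector that knows $f_n$, $a_n$ and $\beta$ is.*

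**Remark 1.** Randomization can be removed. Flag $X_i$ when the conditional probability of $\hat\eta_i=1$ given the data exceeds $1/2$. By Markov's inequality, this at most doubles the risk.

### 2.3 Limits of adaptation

The next theorem shows that the power $\kappa$ cannot be improved, even if $a$ and $\beta$ are known and there are only two candidates for $f$.

**Theorem 5.** *Let $p\in\mathbb N$ and $\beta\in(0,1)$, and let $n$ be large. For $\delta\in[n^{-\beta},1]$, put $r_0=\delta$ and $r_1=2\delta^\kappa$. There are $a\in\mathbb R^p$ and $f_0,f_1\in\mathcal F_p$ with $\bar\rho_n(f_j,a)\le r_j$ such that*
$$\inf_{\tilde\eta}\ \max_{j=0,1}\frac{\mathcal R(\tilde\eta;f_j,a)}{r_j^{\kappa}}\ge\frac1{60}.$$

Fix a small $\delta$ and let $n\to\infty$. It follows that no detector satisfies (3) with $r^\kappa$ replaced by a nondecreasing function that is $o(r^\kappa)$ as $r\to0$, whatever vanishing remainder is allowed.

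**Remark 2.** The golden ratio has the following informal explanation. Suppose that the most extreme standard observation leaves anomalous mass $\delta$ behind it. The noise may stop there, in which case the oracle risk is $\delta$. A detector aiming at exponent $\kappa$ can therefore sacrifice anomalous mass of at most $\delta^\kappa$. The noise may also continue, unseen, just beyond that cut. The oracle risk is then $\delta^\kappa$, and the expected number of false alarms can be $\delta^{1-\kappa}$. This forces $1-\kappa\ge\kappa^2$. Lemma 2 shows that nothing worse can happen in any dimension.

Without either noise condition, even the qualitative conclusion fails.

**Theorem 6.** *Let $p=1$, and let $\mathcal F$ be either (a) the class of log-concave densities with mode zero or (b) the class of symmetric unimodal densities. For every sequence of detectors, even one that knows $a$ and $\beta$, there are $f_n\in\mathcal F$ and $a_n$ such that*
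$$\bar\rho_n(f_n,a_n)\to0,\qquad \limsup_{n\to\infty}\mathcal R(\tilde\eta;f_n,a_n)>0.$$

## 3 Examples

Corollary 4 applies in all three examples. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

### 3.1 Gaussian noise

Let the noise be $N_p(0,LL^\top)$. Put $\Delta=\|L^{-1}a\|_2$ and $z_m=\bar\Phi^{-1}(1/m)$. The Bayes rule is linear, so
$$\rho_n=\min_t\{n\bar\Phi(t)+s\bar\Phi(\Delta-t)\}.$$
By Mills' ratio, $m\bar\Phi(t)\to0$ if and only if $z_m(t-z_m)\to\infty$. Hence $\hat\eta$ is exact precisely when
$$\sqrt{\log n}\,\big(\|L^{-1}a\|_2-z_n-z_s\big)\to\infty, \tag{4}$$
and otherwise no detector is.

We have $z_n+z_s\sim\sqrt{2\log n}\,(1+\sqrt{1-\beta})$ and $\|x\|_2\ge\|x\|_1/\sqrt p$. So (4) is weaker than the sufficient condition of [20, Theorem 2],
$$\liminf_{n\to\infty}\frac{\|L^{-1}a\|_1}{\sqrt{p\log n}}>\sqrt2\,(1+\sqrt{1-\beta}).$$
The gain is a factor $\sqrt p$ when $L^{-1}a$ lies on a coordinate axis.

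It also follows that, for $p\ge2$, the impossibility statement [20, Theorem 3] should be read as concerning the least favorable direction of $a$. For example, take $p=2$, $L=I$ and $a=(1.1(z_n+z_s),0)^\top$. This satisfies both the hypothesis of that theorem and (4).

### 3.2 Laplace noise

Let the coordinates of $L^{-1}\varepsilon_i$ be independent with density $e^{-|x|}/2$. Put $u=L^{-1}a$, and suppose that $\|u\|_1=\mu\log n$ for a fixed $\mu>\beta$. Bounding the minimum by the geometric mean gives
$$\rho_n\le\sqrt{ns}\prod_{j=1}^p(1+|u_j|/2)\,e^{-|u_j|/2}.$$
In standardized coordinates, the two intensities agree at a point of the segment $[0,u]$. Integrating over a unit ball around it gives $\rho_n\ge c\sqrt{ns}\,e^{-\|u\|_1/2}$.

Thus $\rho_n=n^{(2-\beta-\mu)/2+o(1)}$, and the same detector attains the boundary
$$\|L^{-1}a\|_1=(2-\beta)\log n.$$
The $\ell_1$-norm used in [20] is therefore the correct measure of signal strength for Laplace noise.

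### 3.3 One Gaussian and one Laplace component

A threshold on a norm, a Mahalanobis distance or a linear projection accepts a convex set of observations. Such rules cannot replace (2), even when they are tuned with full knowledge of the model.

**Proposition 7.** *Let $p=2$ and $f(x,y)=\phi(x)e^{-|y|}/2$. There are shifts $a_n$ such that $\mathcal R(\hat\eta;f,a_n)\to0$, whereas*
$$\inf_{B\ \mathrm{convex}}\mathcal R\big((\mathbb 1(X_i\notin B))_{i\le n};f,a_n\big)\to\infty.$$

## 4 Discussion

Exact detection in model (1) requires neither normality nor a probability level. Symmetry and log-concavity suffice to reach the oracle's detection boundary. The cost of not knowing the density is that a small risk $\rho$ becomes $\rho^{0.618\ldots}$ in the worst case. This exponent depends on neither the dimension nor the sparsity.

The construction uses a known center and a common shift. It estimates the shift from the anomalies, so we work with $H^\pm_{n,\beta}$, whereas the upper bound in [20] also allows arbitrarily few anomalies. The results are theoretical: we have not computed $A$ or studied moderate sample sizes. We do not claim that $\gamma_n$ or the remainder $n^{-\beta/6}$ is optimal.

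Heavy-tailed noise remains open. By Theorem 6(b), an extension to it needs a stronger restriction than symmetry and unimodality.

## Appendix A. Properties of the preliminary estimators

Positive constants $c,C$ may change from line to line and depend at most on $p,\beta,c_0,c_1$. We take $n$ large, since bounded $n$ can be absorbed into the constant in (3). In the proof of Theorem 3, all $o(1)$ terms are uniform in $f$, $a$ and $\eta$.

### A.1 Log-concave functions

We use upper semicontinuous versions of log-concave functions, and two known facts.

- Marginals and convolutions of log-concave functions are log-concave [18].
- A log-concave density with mean zero and identity covariance is at most $Ce^{-c\|x\|_2}$ everywhere and at least $c$ on $\{\|x\|_2\le1/9\}$, with constants depending only on $p$ ([14, Theorem 2] and [16, Theorem 5.14]).

By an affine change of variables, every log-concave $w$ with $0<\int w<\infty$ satisfies
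$$\begin{gathered}\sup w\asymp\frac{\int w}{\sqrt{\det V_w}},\qquad w(x)\le C(\sup w)\,e^{-c\|x-b_w\|_w},\\ w(x)\ge c\sup w\quad\text{if }\|x-b_w\|_w\le1/9.\end{gathered} \tag{5}$$
In particular, $w\le C\mathcal Ew$ and $\int\mathcal Ew\le C\int w$. These constants also depend only on $p$.

**Lemma S1.** *Let $v,w$ be log-concave with finite positive integrals, and let $r>0$. If $v\ge r\sup w$ on $\{\|x-b_w\|_w\le r\}$, then $\mathcal Ew\le C(p,r)\,\mathcal Ev$.*

*Proof.* Put $M=\sup v/(r\sup w)\ge1$. On the given ellipsoid $v\ge(\sup v)/M$, so (5) gives $\|x-b_v\|_v\le C(1+\log M)$ there. Apply this to the center and to the boundary points. The triangle inequality and homogeneity then give, for all $x$,
$$1+\|x-b_v\|_v\le C(p,r)(1+\log M)(1+\|x-b_w\|_w).$$
Hence $\mathcal Ev/\mathcal Ew\ge c(p,r)M(1+\log M)^{-p-1}$, which is bounded away from zero for $M\ge1$. ∎

### A.2 Scale, sparsity and shift

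The construction commutes with invertible linear maps, apart from the choice of maximizers, and the proofs hold for any measurable choice. We may therefore assume that $f$ has identity covariance. By (5) and log-concavity,
$$f\big((1-\gamma)x+\gamma y\big)\ge f(x)^{1-\gamma}f(y)^\gamma\ge cf(x)\qquad\text{if }\|y\|_2\le1/9. \tag{6}$$

**Lemma S2.** *Let $\bar\rho_n(f,a)\le1$ and $\eta\in H^\pm_{n,\beta}$. With probability at least $1-Cn^{-3}$,*
$$\|\cdot\|_\sigma\asymp\|\cdot\|_2,\qquad \hat s\asymp s,\qquad \|\hat a-a\|_\sigma\le\gamma^2.$$

*Proof.* The number $s_1$ of anomalies in $I_1$ is hypergeometric, so $s_1\asymp s$ with probability at least $1-e^{-cs}$. Condition on such a split.

We use the relative Vapnik–Chervonenkis inequality [5, Theorem 5.1]. For $m\le n$ independent points with law $P$, it gives the following with probability at least $1-n^{-3}$. For every half-space $G$, the number of points in $G$ differs from $mP(G)$ by at most
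$$C\sqrt{mP(G)\log n}+C\log n. \tag{7}$$
Apply this separately to the standard and the anomalous observations in $I_1$.

*Scale.* For a unit vector $u$, the variable $u^\top\varepsilon_1$ is log-concave with variance one. Thus $P(|u^\top\varepsilon_1|\le c)\le1/4$ and $P(|u^\top\varepsilon_1|>2)\le1/4$. By (7) and $s_1=o(n)$, we have $c\le\sigma(u)\le2$ for all unit $u$. This proves the first claim.

*Sparsity.* The sets
$$B_0=\{nf\ge\gamma^{-p-1}\},\qquad B_1=\{sf\ge\gamma^{-p-1}\}$$
are compact, convex and symmetric, and they contain zero. Suppose that $x\in B_0\cap(a+B_1)$. By (6), the integrand defining $\bar\rho_n$ is at least $c\gamma^{-p-1}$ on the ball of radius $\gamma/9$ about $(1-\gamma)x$. Then $\bar\rho_n\ge c/\gamma>1$, a contradiction.

Hence a closed half-space $G^*$ contains $a+B_1$ and misses $B_0$. Since $0\notin G^*$, it is disjoint from $-G^*$.

Call $i$ exceptional if $\varepsilon_i\notin B_{\eta_i}$. By (5), $f$ has mass at most $n^{-3}$ outside the ball of radius $\log^2n$. The expected number of exceptional indices is therefore at most $C\gamma^{-p-1}\log^{2p}n$. By Chernoff's bound, their number is at most $n^{o(1)}$ with probability at least $1-n^{-3}$. Every other index in $I_1$ contributes exactly $\eta_i$ to $F(G^*)$, so
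$$F(G^*)\ge s_1-n^{o(1)}.$$

Within $I_1$, let $\nu_0(G)$ count the standard observations in $G$, and let $\nu_1(G)$ count the anomalies outside $G$. Symmetry and (7) give $\nu_0(-G)\ge\frac35\nu_0(G)-C\log n$. Thus
$$F(G)\le s_1-\nu_1(G)-\tfrac15\nu_0(G)+C\log n.$$
Since $F(\hat G)\ge F(G^*)$, we obtain $\nu_0(\hat G)+\nu_1(\hat G)\le n^{o(1)}$. In particular, $\hat s\asymp s$.

*Shift.* The last bound and (7) show that the empirical law of the points in $\hat G$ is within $\zeta=s^{-1/2}n^{o(1)}$ of the law of $a+\varepsilon_1$ on every half-space. The Tukey depth of a point is the smallest empirical mass of a closed half-space containing it. The depth of $a$ is at least $1/2-\zeta$, and so is that of the maximizer $\hat a$.

With $u$ the unit vector along $\hat a-a$, this yields
$$P\big(u^\top\varepsilon_1\ge\|\hat a-a\|_2\big)\ge1/2-2\zeta,$$
where $u$ and $\hat a$ are held fixed. The density of $u^\top\varepsilon_1$ is at least $c$ on $[0,1/9]$. Hence $\|\hat a-a\|_2\le C\zeta=o(\gamma^2)$. ∎

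### A.3 The anomaly score

Condition on the split and on the observations in $I_1$, and suppose that the conclusions of Lemma S2 hold. Then $\hat\pi\asymp n^{-\beta}$ and $K(0)\asymp\gamma^{-2p}=n^{o(1)}$. Put
$$g=f*K\in\mathcal F_p,\qquad \lambda_0=ng,\qquad \lambda_1=\hat s\,g(\cdot-\hat a).$$
The $Y_i$ are independent with densities $g(\cdot-\eta_ia)$. The triangle inequality gives
$$g(y)\ge g(x)\,K(y-x)/K(0)\qquad\text{for all }x,y. \tag{8}$$
In particular, $g(\cdot-a)$ and $g(\cdot-\hat a)$ differ by a factor of at most $e$.

**Lemma S3.** *The following statements hold.*

1. $\int\min(\lambda_0,\lambda_1)\le C\bar\rho_n(f,a)+n^{-1}$.
2. $\int\min(\lambda_1,u)\le Cu\log^{2p}n+n^{-1}$ *for every constant $u>0$.*
3. *For each fixed $x$, with probability at least $1-n^{-4}$,*
$$\lambda_1(x)/3-2\tau\le\hat\lambda(x)\le2\lambda_1(x). \tag{9}$$

*Proof.* If $\|\xi\|_2\le\gamma/9$, then (6) gives $f(x-\xi)\le Cf((1-\gamma)x)$. The other values of $\xi$ have $K$-probability at most $Ce^{-c/\gamma}\le n^{-3}$. So $g(x)$ is at most $Cf((1-\gamma)x)$ plus a nonnegative function of integral at most $n^{-3}$. The first claim follows from (8) and the substitution $x'=(1-\gamma)x$.

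The second claim holds because $g$ has mass at most $n^{-2}$ outside the ball of radius $\log^2n$.

For the third, $\mathrm E\hat g(y)=(1-r)g(y)+rg(y-a)$, where $r=o(1)$ is the fraction of anomalies in $I_2$. Log-concavity gives $\min\{g(y-a),g(y+a)\}\le g(y)$. Therefore
$$(1-r)g(y)\le\min\{\mathrm E\hat g(y),\mathrm E\hat g(-y)\}\le g(y).$$
The summands of $\hat g$ lie in $[0,K(0)]$. By Bernstein's inequality [17, Chapter 2], with probability at least $1-n^{-4}$ and for both signs,
$$|\hat g(\pm y)-\mathrm E\hat g(\pm y)|\le\tfrac12\mathrm E\hat g(\pm y)+CK(0)\frac{\log n}{n}.$$
Take $y=x-\hat a$, multiply by $\hat s$, and use $C\hat\pi K(0)\log n\le\tau$. ∎

## Appendix B. Proofs of the statements in Section 2

### B.1 Proof of Lemma 2

The function
$$M(x,t)=e^{-t/2}w_t(x)=\min\{e^{t/2}g(x),\,e^{-t/2}g(x-a)\}$$
is log-concave on $\mathbb R^{p+1}$. Since $g$ is symmetric, $M(a-x,-t)=M(x,t)$. Hence $M$ is nonincreasing along every ray from $(a/2,0)$, which is the first inequality.

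By Prékopa's theorem, $t\mapsto\int M(x,t)\,dx$ is log-concave. It is also even, so it is nonincreasing for $t\ge0$. This is the second inequality. ∎

### B.2 Proof of Theorem 3

It suffices to bound the errors in $I_5$. Events of probability $O(n^{-3})$ contribute $O(n^{-2})$ to the risk. We therefore work in the setting of Section A.3 and count errors only at points $Y_i$ where (9) holds. We may also restrict attention to the event $\Omega$ that (9) holds at all points $-Y_i$, $i\in I_3\cup I_4$. Lemma S3 applies to all these points because they are independent of $\hat\lambda$.

*Step 1: the overlap function.* For $\theta>0$, put
$$m_\theta=\min(\theta\lambda_0,\lambda_1),\qquad D(\theta)=\int m_\theta,\qquad N(\theta)=D(\theta)/\theta,\qquad R=D(1).$$
By Lemma S3, $R\le C\bar\rho_n+n^{-1}\le C$. The function $D$ is nondecreasing, $N$ is continuous and nonincreasing from $n$ to $0$, and
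$$\int_{\{\lambda_1>\theta\lambda_0\}}\lambda_0\le N(\theta). \tag{10}$$
In the notation of Lemma 2 with shift $\hat a$, we have $m_\theta=\hat s\,w_t$ for $t=\log(\theta/\hat\pi)$. Hence
$$D(\theta)/\sqrt\theta=\sqrt\theta\,N(\theta)\quad\text{is nonincreasing for }\theta\ge\hat\pi. \tag{11}$$

Let $\delta$ be the solution of $N(\delta)=1$. It is unique because $N$ decreases strictly once it is below $n$. If $R\le1$, then $\delta\le1$ and $\delta=D(\delta)\le R$. If $R>1$, then (11) gives $1<\delta\le R^2$. In both cases $\delta\le CR$.

*Step 2: the hull is not too large.* Let $\theta\ge\hat\pi$. On $\{\lambda_1>\theta\lambda_0\}$ we have $g(x-\hat a)>g(x)$, so $g(x+\hat a)\le g(x)$ by log-concavity. On this set, therefore, $-Y_i$ has density at most $eg$, whether or not $i$ is anomalous.

By (10), the probability that the set contains a reflected point from a given part is at most $eN(\theta)$. If it contains none from $I_j$ and $\Omega$ holds, then $\hat\lambda\le2m_\theta$ at all reflected points of $I_j$. Since $2m_\theta$ is log-concave, $v\le v_j\le2m_\theta$. The parts $I_3$ and $I_4$ are independent, so
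$$P\big(\Omega,\ \hat D>2D(\theta)\big)\le e^2N(\theta)^2.$$
Put $\delta_+=\max(\delta,\hat\pi)$ and take $\theta=x^2\delta_+$ with $x\ge1$. By (11), $D(\theta)\le x\delta_+$ and $N(\theta)\le1/x$. Thus
$$P\big(\Omega,\ \hat D>2x\delta_+\big)\le e^2/x^2,\qquad x\ge1. \tag{12}$$

*Step 3: missed anomalies.* If an anomaly is missed at a point where (9) holds, then $\lambda_1\le3T+6\tau\le9T$ there. The total intensity of the anomalies is at most $C\lambda_1$. Given the first four parts, the expected number of such errors is therefore at most
$$C\int\min(\lambda_1,9T)\le C\big(\hat\pi^{1/5}n^{o(1)}+\hat\delta^{\kappa-1}\hat D\big)\le C\big(n^{-\beta/6}+\hat D^\kappa+\hat D\big).$$
Here we used Lemma S3, $\omega\ge1/2$ and $\hat\delta\ge\min(1,\hat D)$. By (12) and $\delta\le CR\le C$, the expectation on $\Omega$ is at most $C(R^\kappa+n^{-\beta/6})$.

*Step 4: safe levels.* Call $\theta$ *safe* if $2m_\theta\le T$ everywhere. For a safe $\theta$, a point that satisfies (9) and $\lambda_1\le\theta\lambda_0$ is not flagged. By (10), the conditional expected number of false alarms is then at most $N(\theta)$. The level $\theta$ may depend on the first four parts.

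Inequality (8) also holds for $m_1$. Integrating it in $y$ gives $\sup m_1\le K(0)R$. If $R\le\hat\pi^{1/5}/2$, the level $1$ is therefore safe. The false alarms then contribute at most $R$, and (3) follows.

From now on assume that $R>\hat\pi^{1/5}/2$. By (11), $\delta\ge\min(1,R^2)\ge\hat\pi^{2/5}/4$. In particular, $\delta_+=\delta$.

*Step 5: the hull is not too small.* For integers $1\le k\le\log^2n$, put $\theta_k=\delta/k^2$. Then $\theta_k\ge\hat\pi^{1/2}$, and (11) gives $N(\theta_k)\ge k$.

Write $w=m_{\theta_k}$, use the coordinates $V_w^{-1/2}(x-b_w)$, and set $r=1/(27\sqrt p)$. The $2^p$ cubes obtained from $[r,3r]^p$ by sign changes lie in the ball of radius $1/9$. Since $\lambda_0\ge w/\theta_k$, (5) shows that each cube has $\lambda_0$-mass at least $cN(\theta_k)\ge ck$.

Let $\Omega_k$ be the event that each cube contains a reflected point from $I_3$ and one from $I_4$. Each part has at least $n/10$ standard observations, so
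$$P(\Omega_k^c)\le Ce^{-ck}. \tag{13}$$

By Lemma S3,
$$\hat\pi^{1/2}\le\int w\le\int\min(\lambda_1,\sup w)\le n^{o(1)}\sup w+n^{-1}.$$
Hence $\tau=o(\sup w)$. On $\Omega\cap\Omega_k$, relations (5) and (9) now give $\hat\lambda\ge c\sup w$ at the reflected points in the cubes.

The convex hull of any choice of one point from each cube contains $[-r,r]^p$. Indeed, for any $u$, a point $x$ from the cube with the signs of $u$ satisfies $u^\top x\ge r\|u\|_1$. So $v\ge c\sup w$ on $[-r,r]^p$. Lemma S1 and (5) yield
$$\mathcal Ew\le C\,\mathcal Ev,\qquad \hat D\ge cD(\theta_k)\ge c\delta/k, \tag{14}$$
with constants depending only on $p$.

Let $k$ now be the smallest index for which $\Omega_k$ holds. By (13), it exists outside an event of probability at most $n^{-3}$, and each of its moments is bounded uniformly in $n$.

*Step 6: extrapolation to a safe level.* Put
$$t_k=\log\frac{\theta_k}{\hat\pi},\qquad \hat t=\log\frac{\hat\delta}{\hat\pi},\qquad \ell=2(1-\kappa)\log\frac1{\hat\delta},\qquad \Gamma=|\hat t-t_k|,\qquad J=\min(\ell,\Gamma).$$
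Then $\omega=\hat t/(\hat t+\ell)$. We claim that
$$\theta=\theta_k\,e^{\ell-J}$$
is safe. Write $t=\log(\theta/\hat\pi)=t_k+\ell-J\ge t_k$.

Both $\theta_k$ and $\hat\delta$ lie in $[\hat\pi^{1/2},C]$, so $t_k\ge1$ and $\Gamma\le2\hat t$. It follows that $(1-\omega)\Gamma\le\min(\Gamma,2\ell)\le2J$. Using $(1-\omega)\hat t=\omega\ell$, we obtain
$$|\omega t-t_k|=|(1-\omega)(\hat t-t_k)-\omega J|\le3J. \tag{15}$$

For $x\in\mathbb R^p$, put
$$z'=\frac{\hat a}2+\frac{t_k}t\Big(x-\frac{\hat a}2\Big),\qquad z=\frac{\hat a}2+\omega\Big(x-\frac{\hat a}2\Big).$$
Lemma 2 gives $m_\theta(x)\le e^{(\ell-J)/2}w(z')$. Applied to the pair of levels $0$ and $t_k$, it also gives $\sup w\le e^{t_k/2}w(\hat a/2)$. By (5), therefore, $\|\hat a/2-b_w\|_w\le Ct_k$.

With $\chi=\omega t/t_k$, we have
$$z-b_w=\chi(z'-b_w)+(\chi-1)(b_w-\hat a/2),$$
and $|\chi-1|\le3J/t_k$ by (15). Thus $1+\|z-b_w\|_w\le C(1+J)(1+\|z'-b_w\|_w)$. Together with $w\le C\mathcal Ew$ and (14), this gives
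$$m_\theta(x)\le Ce^{\ell/2}e^{-J/2}(1+J)^{p+1}\,\mathcal Ev(z)\le C_*\,\hat\delta^{\kappa-1}\,\mathcal Ev(z),$$
where $C_*$ depends only on $p$. Fix $A=2C_*$ in (2). Then $\theta$ is safe.

*Step 7: false alarms.* Put $\theta_*=\delta^{2\kappa-1}$. Suppose first that $R\le1$. Then $\delta\le\theta_*\le1$, and monotonicity of $D$ together with (11) gives
$$D(\theta_*)\le\min(R,\delta^\kappa)\le R^\kappa\,\delta^{\kappa(1-\kappa)}=R^\kappa\theta_*.$$
The last equality uses $\kappa^2+\kappa=1$. If instead $R>1$, then $\theta_*>1$ and $N(\theta_*)\le R\le C$. In both cases,
$$N(\theta_*)\le CR^\kappa.$$

By (14) and $\hat\pi^{1/2}\le\delta\le C$, we have $c\delta/k\le\hat\delta\le\hat D+\delta$. Hence $e^\Gamma\le Ck^2(1+\hat D/\delta)$ and
$$\frac{\theta_*}{\theta}\le k^2\Big(\frac{\hat\delta}{\delta}\Big)^{2-2\kappa}e^\Gamma\le Ck^4\Big(1+\frac{\hat D}\delta\Big)^{3-2\kappa}.$$
Since $3-2\kappa<2$, relations (12) and (13) and Hölder's inequality show that the right-hand side has bounded expectation on $\Omega$.

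Monotonicity of $D$ and $N$ gives $N(\theta)\le N(\theta_*)\max(1,\theta_*/\theta)$. The false alarms therefore contribute at most $CR^\kappa$. Combining this with Step 3 and $R\le C\bar\rho_n+n^{-1}$ proves (3). ∎

### B.3 Proof of Corollary 4

The oracle risk is invariant under invertible linear maps, so we may take $f_n=f$. The mass of $f$ outside the ball of radius $\log^2n$ is at most $n^{-3}$.

If $\|a\|_2\le3\log^2n$, the Lipschitz condition gives $f(x-(1-\gamma)a)\le2f(x-a)$ on this ball. If $\|a\|_2>3\log^2n$, the ball is disjoint from its translate by $(1-\gamma)a$. In both cases $\bar\rho_n\le2\rho_n+n^{-1}$. The result follows from Proposition 1 and Theorem 3. ∎

### B.4 Proofs of Proposition 1 and Theorems 5 and 6

**Lemma S4.** *Let $n$ be large, and let $f_0,f_1$ be densities with $f_1\ge(1-1/n)f_0$. For every detector and every $a$, there is a function $\psi:\mathbb R^p\to[0,1]$ such that*
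$$\mathcal R(\tilde\eta;f_0,a)\ge\int(1-\psi(x))\,sf_0(x-a)\,dx,\qquad \mathcal R(\tilde\eta;f_1,a)\ge\frac13\int\psi(x)\,nf_1(x)\,dx.$$

*Proof.* Let $m=\lfloor s\rfloor$. Choose a uniformly random set $S$ of $m$ indices and a uniformly random index $i\notin S$. Generate all observations except $X_i$ from (1), with density $f_0$ and anomalies at $S$. Let $\psi(x)$ be the probability that $\tilde\eta_i=1$ when $X_i$ is set to $x$.

The indicators of both $S$ and $S\cup\{i\}$ belong to $H^\pm_{n,\beta}$. Under $f_0$ with anomalies at $S\cup\{i\}$, the mean number of missed anomalies is $(m+1)\int(1-\psi)f_0(\cdot-a)$. Under $f_1$ with anomalies at $S$, the mean number of false alarms is at least
$$(n-m)(1-1/n)^{n-1}\int\psi f_1\ge\frac n3\int\psi f_1.\qquad∎$$

*Proof of Proposition 1.* For the lower bound, take $f_0=f_1=f$ and add the first inequality to three times the second. For the upper bound, flag $X_i$ when $sf(X_i-a)>nf(X_i)$. ∎

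We use the following consequence of Lemma S4. Let $p=1$, and suppose that $sf_0(x-a)\ge u_0$ and $nf_1(x)\ge u_1$ on an interval $W$ of length one. According to whether $\int_W\psi\le1/2$ or not,
$$\mathcal R(\tilde\eta;f_0,a)\ge u_0/2\qquad\text{or}\qquad\mathcal R(\tilde\eta;f_1,a)\ge u_1/6. \tag{16}$$
This remains true if we append $p-1$ independent, unshifted standard normal coordinates, since $\psi$ can be averaged over them. These coordinates do not change $\bar\rho_n$.

*Proof of Theorem 5.* By the preceding remark, it suffices to construct univariate densities. Put
$$q=\delta^\kappa,\qquad a=\log\frac{ns}\delta,\qquad M_0=\log n,\qquad M_1=\log\frac{nq}\delta+1,$$
$$f_j(x)=\frac{e^{-|x|}\,\mathbb 1(|x|\le M_j)}{2(1-e^{-M_j})}.$$
Then $f_j\in\mathcal F_1$ and $f_1\ge(1-1/n)f_0$. Since $\gamma a\le2\gamma\log n\to0$,
$$\bar\rho_n(f_j,a)\le s\int_{-\infty}^{M_j}f_j\big(x-(1-\gamma)a\big)\,dx\le\frac{1+o(1)}2\,se^{M_j-a}\le r_j.$$

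On $W=[M_1-1,M_1]$ we have $0\le a-x\le\log(s/q)\le M_0$, because $q\ge s/n$. Thus (16) holds with
$$u_0=\frac q2,\qquad u_1=\frac{\delta}{2eq}=\frac{\delta^{\kappa^2}}{2e}.$$
Either the first risk is at least $r_0^\kappa/4$, or the second is at least $\delta^{\kappa^2}/(12e)\ge r_1^\kappa/60$. ∎

*Proof of Theorem 6.* Fix $q\in(0,1)$ and put $U=\log(s/q)$.

In case (a), let $f_j$ be proportional to $e^{-|x|}$ on $[-U,\log n+2j]$ and zero elsewhere. Take $a=U+\log n+1$ and $W=[\log n+1,\log n+2]$.

In case (b), let $f_j$ be proportional to
$$e^{-|x|}\,\mathbb 1(|x|\le U)+\frac j{4n}\,\mathbb 1(U<|x|\le U+2).$$
Take $a=2U+1$ and $W=[U+1,U+2]$.

In both cases, for large $n$, we have $f_j\in\mathcal F$, $f_1\ge(1-1/n)f_0$ and $\gamma a<1$. The supports of $f_0$ and $f_0(\cdot-a)$ are at distance one, so $\bar\rho_n(f_0,a)=0$. Also,
$$\bar\rho_n(f_1,a)\le s\int_{-\infty}^{2-U}f_1\le e^2q+s/n.$$
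Finally, (16) holds with $u_0=q/2$ and $u_1=1/15$.

If the risk under $f_0$ does not tend to zero for some $q$, the theorem holds with that sequence. Otherwise, for every $q$, the risk under $f_1$ is at least $1/90$ for all $n\ge n(q)$. Let $q=q_n\to0$ so slowly that $n\ge n(q_n)$. Along the corresponding densities $f_1$, we have $\bar\rho_n\to0$ while the risk is at least $1/90$. ∎

## Appendix C. Proof of Proposition 7

Put $\Lambda=\sqrt{\log n}/\log\log n$ and $x_0=\sqrt{(2-\beta)\log n}$. Define $x_1>0$ and $y_0>0$ by
$$sf(x_1,0)=nf(x_0,y_0)=\Lambda,$$
and set $a_n=(x_0+x_1,y_0)^\top$. Then $x_1\sim\sqrt{2(1-\beta)\log n}$ and $y_0\sim\frac\beta2\log n$. The ratio $\mu=x_0/x_1$ has a limit greater than one.

At the point $(x_0+x,y_0+y)$, the two intensities satisfy
$$sf(\cdot-a_n)=\Lambda e^{x_1x-|y|-x^2/2},\qquad nf\le\Lambda e^{-x_0x-y-x^2/2},$$
with equality in the second relation when $y\ge-y_0$. Substituting $u=x_1x$ gives
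$$\rho_n\le\frac\Lambda{x_1}\iint e^{-\max(\mu u+y,\ |y|-u)}\,du\,dy.$$
The maximum is homogeneous of degree one. It is positive away from the origin because $\mu>1$, and this holds uniformly on the unit circle for large $n$. Hence $\rho_n\le C\Lambda/x_1\to0$. By Proposition 1 and Corollary 4, $\hat\eta$ is asymptotically exact.

Now let $B$ be convex, and keep the coordinates $(x,y)$. Put $r=2\log\log\log n$ and
$$Q=\{r\le x_1x\le r+1,\ |y|\le1\}.$$
If $Q\subset B$, the expected number of missed anomalies is at least $c\Lambda e^r/x_1\ge c\log\log n$.

Otherwise choose $z\in Q\setminus B$. The parallelogram $\Pi=\{|x|\le1,\ |x_0x+y|\le1\}$ is symmetric and has area four. For each $h\in\Pi$, at most one of $z+h$ and $z-h$ lies in $B$. So at least half of $z+\Pi$ lies outside $B$.

On $z+\Pi$ we have $|x|\le2$, $|y|\le x_0+2\le y_0$ and $x_0x+y\le\mu(r+1)+2$. The expected number of false alarms is therefore at least $c\Lambda e^{-\mu r}$, which tends to infinity. Neither lower bound depends on $B$. ∎
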